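# Continual Learning on Non-IID Data for General Nonlinear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear and generalized linear models can be learned continually from non-i.i.d. data with little memory. We determine which regression models share this property, without assuming convexity. The answer is governed by the *simplex dimension* $D$, the largest number of models that form a well-conditioned simplex under some feature distribution. We give a deterministic learner whose memory is polynomial in $D$, the input and parameter dimensions, and $\log t$. On every adaptively generated stream, its forgetting and regret are $O(\sigma^2D^2d\log t/t)$, where $d$ counts the parameters and $\sigma$ is the noise level. Conversely, with $S$ bits of memory both metrics are $\Omega(\sigma^2D/(St))$ on some i.i.d. stream. Hence the i.i.d. assumption can be removed for every model, at polynomial cost. We also prove that $D$ is bounded for all real-analytic models. Deep networks with analytic activations can therefore be learned with polylogarithmic memory, and the estimates converge globally under the Lai–Wei excitation condition. A single ReLU unit admits no such rates, even on i.i.d. data.

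## 1 Introduction

A continual learner sees its data once, keeps a small memory, and must still fit everything it has seen. Zhu, Liu, Liu and Zhang (2025) asked whether the i.i.d. assumption behind most theory for this problem can be dropped. They showed that it can for linear and generalized linear models with convex losses. Their recursion stores one vector and one matrix, has regret $O(\log t/t)$ and forgetting $O(\sqrt{\log t/t})$, and converges almost surely under the excitation condition of Lai and Wei (1982). This paper answers their question for all bounded Lipschitz regression models.

**Related Works.** When all data are stored, nonlinear least squares is consistent under adaptive designs (Lai, 1994). In continual learning, Peng et al. (2026) treat nonlinear regression when each task is a transformation of earlier ones. Schliserman et al. (2026) prove local convergence for homogeneous networks under cyclic and random task orders. Li, Wu and Braverman (2025) study the memory of quadratic regularizers. Chen, Papadimitriou and Peng (2022) show that, for general classes, memory must grow linearly with the number of tasks.

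For i.i.d. data, learning with little memory is connected to statistical queries (Steinhardt, Valiant and Wager, 2016; Gonen, Lovett and Moshkovitz, 2020). Our dimension is a localized, real-valued relative of the statistical query dimension of Blum et al. (1994).

**Limitations of Existing Work.** First, the analysis of Zhu et al. rests on a quadratic lower bound for the loss, which neural networks lack. Second, generic compression is too costly. A subsample of noisy labels has only the statistical power of that subsample, while polynomial sufficient statistics (Huggins, Adams and Broderick, 2017) need about $\log^d t$ coefficients to reach accuracy $1/t$. Third, lower bounds for particular hard classes do not tell us for which models dependence in the data is an obstacle.

**Contributions.**

- We give a continual learner for arbitrary models. Its memory, forgetting and regret are controlled by the simplex dimension, with no condition on how the features are generated (Theorem 1).
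- We show that the same dimension limits learning from i.i.d. data (Theorem 2). This characterizes the models that can be learned with polylogarithmic memory, and shows that they are the same for i.i.d. and non-i.i.d. data (Theorem 3).
- We prove global convergence for every real-analytic network, with memory $O(\log^C t)$ for an absolute exponent $C$ (Theorem 4). For a ReLU unit we prove a polynomial lower bound (Theorem 5).

Section 2 sets up the problem and the algorithm. Section 3 gives the results, and Section 4 discusses what remains open. All theorems are proved in the Appendix.

## 2 Problem Formulation

**Basic Notations.** The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. Time intervals consist of integers. An interval is *dyadic* if it has the form $(i2^j,(i+1)2^j]$.

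**General Model Description.** The data follow
$$y_t=f(x_t,w^*)+z_t,\qquad t\ge1,$$
where $f$ is known and $w^*\in\mathcal W$ is unknown. Samples arrive one at a time, and task boundaries need not be announced.

**Assumption 1.** The sets $\mathcal X\subset[-1,1]^p$ and $\mathcal W\subset[-1,1]^d$ are compact. For some $G\ge1$, the model $f:\mathcal X\times\mathcal W\to[0,1]$ satisfies
$$|f(x,w)-f(x',w')|\le G(\|x-x'\|_\infty+\|w-w'\|_\infty).$$

**Assumption 2.** There is a filtration $\{\mathcal F_t\}$ such that $x_t\in\mathcal X$ is $\mathcal F_{t-1}$-measurable and $z_t$ is $\mathcal F_t$-measurable. For a known $\sigma\ge1$ and all real $u$,
$$\mathbb E[e^{uz_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2}.$$

**Remark 1.** Assumption 1 covers standard networks with bounded weights, after rescaling. It also covers every finite class on a finite domain, by encoding both as vertices of cubes. Under Assumption 2, the features may depend on all earlier labels and predictions. Tasks may even have different regression functions $f_t$, provided $f_t(x_t)-f(x_t,w^*)$ is a bounded martingale difference, since this term can be absorbed into $z_t$.

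**Performance Metric.** An *$S$-bit learner* carries a state in $\{0,1\}^S$ from one sample to the next. It predicts $\hat y_t$ from its state and $x_t$, updates the state after seeing $y_t$, and reads an estimate $w_t$ from the new state. These maps may depend on $t$ and on an independent random seed. Computation within a step is unrestricted.

**Definition 1 (Forgetting and regret).**
$$F_t=\frac1t\sum_{s\le t}\big(f(x_s,w_t)-f(x_s,w^*)\big)^2,\qquad R_t=\frac1t\sum_{s\le t}\big(\hat y_s-f(x_s,w^*)\big)^2 .$$

These are the square-loss metrics of Zhu et al., measured against the noiseless response. We do not require $\hat y_t=f(x_t,w_{t-1})$.

### 2.1 The Simplex Dimension

**Definition 2.** Parameters $w_1,\dots,w_k$, with $k\ge2$, form a *simplex of scale $\epsilon>0$* if some finitely supported probability measure $\mu$ on $\mathcal X$ satisfies
$$\epsilon^2\|\alpha\|^2\le\Big\|\sum_j\alpha_jf(\cdot,w_j)\Big\|_\mu^2\le16\epsilon^2\|\alpha\|^2\qquad\text{whenever }\sum_j\alpha_j=0 .$$
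The *simplex dimension* $\operatorname{sd}(\epsilon)$ is the largest size of a simplex of scale at least $\epsilon$. It is $1$ if there is no such simplex.

**Remark 2.** Any two or more vertices of a simplex form a simplex of the same scale. A linear model has $\operatorname{sd}\le d+1$.

If $f=\psi(x^\top w)$ with $0<\kappa_-\le\psi'\le\kappa_+$, then $\operatorname{sd}\le1+16d(\kappa_+/\kappa_-)^2$. To see this, let $\mathbf F$ and $\mathbf X$ have as columns the functions $f(\cdot,w_j)$ and $x^\top w_j$ in $L^2(\mu)$, centered over $j$. Since $\mathbf X$ has rank at most $d$,
$$\kappa_-\|\mathbf X\|_F^2\le\langle\mathbf F,\mathbf X\rangle\le4\epsilon\sqrt d\,\|\mathbf X\|_F,\qquad \epsilon\sqrt{k-1}\le\|\mathbf F\|_F\le\kappa_+\|\mathbf X\|_F .$$

### 2.2 Continual Learning with Probes

Fix a horizon $T=2^L\ge4$, and put
$$D=1+\operatorname{sd}\Big(\frac1{2T}\Big),\qquad n=(p+d)\log(pGT).$$
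Let $\bar x$ and $\bar w$ denote rounding to $1/(2GT)$-nets $\mathcal X_T\subset\mathcal X$ and $\mathcal W_T\subset\mathcal W$. The nets have at most $(4GT+1)^p$ and $(4GT+1)^d$ points. Predictions lie in $\{0,1/T,\dots,1\}$. The tuning parameters $m,H,B,\gamma$ used below are set in (A.1).

*Summaries.* For $v,w\in\mathcal W_T$ and an interval $J$, define
$$g_w(t)=f(\bar x_t,w)-\hat y_t,\qquad Q_J(v,w)=\sum_{t\in J}g_v(t)g_w(t),\qquad E_J(w)=Q_J(w,w)+\frac{|J|}T .$$
The *summary* of $J$ is a short weighted list of pairs $(\bar x_t,\hat y_t)$, constructed in Appendix A.2. It gives approximations $\tilde Q_J$ and $\tilde E_J$. We call $w$ *alive* at time $t$ if $\tilde E_{(0,t]}(w)\le B$.

*Phases.* A time $t$ is a *checkpoint* of $w$ if some dyadic interval $I$ ending at $t$ has $\tilde E_I(w)\ge H/(8L)$. Each $w$ divides time into its own consecutive *phases*, the first starting at $0$. A phase starting at $s$ ends at the first checkpoint $t>s$ of $w$ with $\tilde E_{(s,t]}(w)\ge H$.

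*Probes.* At each time $s$, the learner picks a list of $m$ parameters, called *probes*, by the rule in Appendix A.3. The score of a probe $v$ is
$$\rho_{s,v}(t)=\sum_{s<u\le t}\Big[\gamma g_v(u)(y_u-\hat y_u)-\tfrac32\gamma^2\sigma^2g_v(u)^2\Big],$$
with each summand rounded down to a multiple of $1/T$.

*Weights.* Each $w$ starts with weight $q_0(w)=1$. During a phase of $w$ that starts at $s$, up to and including its last step, set
$$q_t(w,v)=\frac{q_s(w)}{2m}e^{\rho_{s,v}(t)},\qquad q_t(w)=\frac{q_s(w)}2+\sum_vq_t(w,v), \tag{1}$$
where $v$ runs over the probes of time $s$. When a phase ends, the resulting weight is divided anew for the next phase.

> **Algorithm 1.** Choose the probes of time $0$. For $t=1,\dots,T$:
> 1. Average $f(\bar x_t,v)$ with weights $q_{t-1}(w,v)$, over all $w$ alive at $t-1$ and their current probes $v$. Round the result to obtain $\hat y_t$. Predict $0$ if no parameter is alive.
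> 2. Observe $y_t$. Update the scores and summaries.
> 3. Choose the probes of time $t$. Discard the records of all positive times that are not checkpoints of an alive parameter.
> 4. Output $w_t\in\arg\min_{w\in\mathcal W_T}\tilde E_{(0,t]}(w)$.

The weights are never stored. They are recomputed from the records described in Appendix A.4.

**Remark 3.** Labels enter only through the scores, so every label is used but none is kept. The summaries hold the learner's own predictions, as in dark experience replay (Buzzega et al., 2020). They are built by sensitivity sampling (Langberg and Schulman, 2010) and merge-and-reduce (Bentley and Saxe, 1980). The scores are second-order exponential weights, in the spirit of Cesa-Bianchi, Mansour and Stoltz (2007).

The main new step is Lemma 4. It shows that a few probes, chosen before the features are known, correlate with every alive parameter in all but a few of its phases.

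## 3 Main Results

### 3.1 Global Convergence on Non-IID Data

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

*(i) Algorithm 1 can be run with $(Dn)^C$ bits. With probability at least $1-1/T$, for all $t\le T$,*
$$F_t+R_t\le\frac{C\sigma^2D^2d\log(pGT)}{t}.$$

*(ii) Put $D_t=1+\operatorname{sd}(1/(2t^2))$. There is a deterministic learner, not given a horizon, that uses $O\big((D_t(p+d)\log(pGt))^C\big)$ bits at time $t$ and satisfies*
$$F_t+R_t=O\Big(\frac{\sigma^2D_t^2\,d\log t}{t}\Big)\quad\text{a.s.}$$

**Remark 4.** Neither bound needs excitation. To obtain convergence, let $\varrho$ be any pseudometric on $\mathcal W$. For networks with symmetries, one may take the uniform distance between the functions. Define
$$\lambda_t(\delta)=\inf_{\varrho(w,w^*)\ge\delta}\ \sum_{s\le t}\big(f(x_s,w)-f(x_s,w^*)\big)^2 .$$
If $\varrho(w_t,w^*)\ge\delta$, then $tF_t\ge\lambda_t(\delta)$. Hence $\varrho(w_t,w^*)\to0$ almost surely on the event that
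$$D_t^2\log t=o(\lambda_t(\delta))\quad\text{for every }\delta>0. \tag{2}$$
For a linear model and the Euclidean distance, (2) follows from the Lai–Wei condition $\log t=o\big(\lambda_{\min}(\sum_{s\le t}x_sx_s^\top)\big)$.

### 3.2 Removing the IID Assumption

An *i.i.d. $(\mu,\sigma)$-stream* has independent features with law $\mu$ and independent $N(0,\sigma^2)$ noise.

**Theorem 2.** *Let $w_1,\dots,w_k$ be a simplex of scale $\epsilon$ under $\mu$. Let $1\le S\le k$ and $T\ge Ck^5\epsilon^{-10}$. There is $\sigma\ge1$ such that, on the i.i.d. $(\mu,\sigma)$-stream with $w^*$ uniform on the simplex, every $S$-bit learner satisfies*
$$\min\{\mathbb EF_T,\ \mathbb ER_T\}\ge\frac{c\,\sigma^2k}{ST}.$$
*This holds even if the learner knows $\mu$ and $\sigma$, and may output any function in place of $f(\cdot,w_T)$.*

Call a model *$(S,r)$-learnable from i.i.d. data at horizon $T$* if the following holds. For every $\sigma\ge1$ and every finitely supported $\mu$, some $S$-bit learner achieves either $\sup_{w^*}\mathbb EF_T\le\sigma^2r/T$ or $\sup_{w^*}\mathbb ER_T\le\sigma^2r/T$ on the i.i.d. $(\mu,\sigma)$-stream.

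**Theorem 3.** *Suppose Assumption 1 holds, $T\ge C$ is a power of two, and $S,r\ge1$. Suppose the model is $(S,r)$-learnable from i.i.d. data at horizon $T^{16}$. Then for each $\sigma\ge1$ there is a deterministic learner with $(Srn)^C$ bits such that, on every stream satisfying Assumption 2, with probability at least $1-1/T$,*
$$F_t+R_t\le\frac{C\sigma^2(Sr)^2d\log(pGT)}t\qquad\text{for all }t\le T.$$
*Moreover, for a fixed model the following are equivalent.*

*(a) At all large horizons $T$, the model is $(S,r)$-learnable from i.i.d. data with $S,r\le\log^{O(1)}T$.*

*(b) $\operatorname{sd}(\epsilon)\le\log^{O(1)}(1/\epsilon)$ as $\epsilon\to0$.*

*(c) For all large $T$ and all $\sigma\ge1$, one learner with $\log^{O(1)}T$ bits achieves $\mathbb E(F_T+R_T)\le\sigma^2(\log^{O(1)}T)/T$ on every stream satisfying Assumption 2.*

**Remark 5.** Some polynomial loss in memory is unavoidable. In linear regression on i.i.d. data, averaged stochastic gradient descent has regret $O(d\log T/T)$ and stores $O(d)$ numbers (Bach and Moulines, 2013). On the other hand, take the hard system of Dagan, Kur and Shamir (2019) and repeat each equation $T/d$ times in a row. Forgetting below $c/d$ then requires $\Omega(d^2)$ bits.

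### 3.3 Neural Networks

**Theorem 4.** *Suppose Assumptions 1–2 hold and $f$ is real-analytic on a neighborhood of $\mathcal X\times\mathcal W$. Then $\sup_{\epsilon>0}\operatorname{sd}(\epsilon)<\infty$. Consequently, a deterministic learner with $O(\log^Ct)$ bits satisfies*
$$F_t=O\Big(\frac{\log t}t\Big),\qquad R_t=O\Big(\frac{\log t}t\Big)\quad\text{a.s.}$$
*Its estimates satisfy $\varrho(w_t,w^*)\to0$ almost surely on the event that $\log t=o(\lambda_t(\delta))$ for every $\delta>0$.*

**Remark 6.** This covers networks of any fixed size built from tanh, sigmoid, softplus, GELU and softmax attention. It assumes neither large width nor a good initialization. The exponent $C$ is absolute, while the constants in $O(\cdot)$ depend on the model and on $\sigma$. The regret and the excitation condition have the orders that Zhu et al. obtain for convex losses. The forgetting rate is the square of theirs.

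**Theorem 5.** *Let $f(x,w)=\frac12+\frac a8\max\{u^\top x-b,0\}$, with $x\in[-1,1]^2$ and $w=(a,u,b)\in[-1,1]^4$. If $1\le S\le cT^{1/30}$, there is an i.i.d. $(\mu,1)$-stream on which every $S$-bit learner has*
$$\min\Big\{\sup_{w^*}\mathbb EF_T,\ \sup_{w^*}\mathbb ER_T\Big\}\ge\frac{c\,T^{1/30}}{ST}.$$

**Remark 7.** This is consistent with the saturation model of Zhu et al. There, Gaussian noise is added before the activation, which makes the mean response analytic.

## 4 Concluding Remarks

Up to polynomial factors, one geometric quantity decides whether a regression model can be learned at the parametric rate, at all noise levels, with little memory. It is the same quantity for i.i.d. and adaptive data, and for forgetting and regret.

The results concern information and memory, not running time: Algorithm 1 enumerates a net of parameters. The memory exponent is large, and the bound on $\operatorname{sd}$ in Theorem 4 is not explicit. We also assume sub-Gaussian noise and a correctly specified conditional mean. In particular, mean-zero drift of the *parameter* of a nonlinear model is not covered. Relaxing these restrictions remains open.

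## Appendix A. Proof of Theorem 1

If $D>T$ or $\sigma^2>T$, a constant learner already meets the bound in (i), and we use it instead. So assume $D,\sigma^2\le T$.

Put $N=|\mathcal W_T|$, $n_0=d\log(pGT)$ and $\Lambda=Dn\ge4$. Each of $L$, $\log N$ and $\log\Lambda$ is $O(n_0)$. Set
$$\beta=\frac{C_0n_0}{\log\Lambda},\quad m=\lceil\Lambda^{C_1}\rceil,\quad H=10^4D^2\sigma^2\log m,\quad B=\beta H,\quad\gamma=\frac1{100D\sigma^2}. \tag{A.1}$$
The absolute constant $C_0$ is fixed in A.5, independently of $C_1$. The absolute constant $C_1\ge1$ is then fixed in A.3. Note that $B=O(\sigma^2D^2n_0)$.

Sections A.1–A.4 are deterministic and hold for every data sequence.

### A.1 Two consequences of the dimension bound

A *list* $\mathcal C$ is a nonempty finite collection of triples $(a_i,x_i,c_i)$ with $a_i\ge1$, $x_i\in\mathcal X_T$ and $c_i\in\{0,1/T,\dots,1\}$. Define
$$a(\mathcal C)=\sum_ia_i,\qquad Q_{\mathcal C}(v,w)=\sum_ia_i\big(f(x_i,v)-c_i\big)\big(f(x_i,w)-c_i\big),$$
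and $E_{\mathcal C}(w)=Q_{\mathcal C}(w,w)+a(\mathcal C)/T$. The *exact list* $\{(1,\bar x_t,\hat y_t):t\in J\}$ gives $Q_J$ and $E_J$.

The offsets $c_i$ cancel in any linear combination whose coefficients sum to zero. The definition of $D$ therefore gives:

(∗) If $\theta/a(\mathcal C)\ge1/(4T^2)$, then no matrix $(Q_{\mathcal C}(w_j,w_l))_{j,l\le D}$ has its spectrum in $[\theta,16\theta]$.

**Lemma 1.** *Let $a(\mathcal C)\le2T$.*

*(a) The sensitivities*
$$s_i=\max_{w\in\mathcal W_T}\frac{a_i\big[(f(x_i,w)-c_i)^2+1/T\big]}{E_{\mathcal C}(w)}$$
*have sum at most $\Sigma:=100D^2L$.*

*(b) Let $U\subset\mathcal W_T$ be nonempty, with $Q_{\mathcal C}(w,w)\in[H/2,2H]$ for all $w\in U$. Then some $w\in U$ satisfies $Q_{\mathcal C}(v,w)\ge H/(8D)$ for at least $|U|/(32D^3)$ elements $v\in U$.*

*Proof.* (a) Let $w_i$ attain the maximum, and put $u_i=f(x_i,w_i)-c_i$. An index with $u_i^2\le1/T$ has $s_i\le2a_i/a(\mathcal C)$, so these indices contribute at most $2$.

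The other indices have $s_i\le2a_iu_i^2/E_{\mathcal C}(w_i)$. Since $E_{\mathcal C}\in[1/T,4T]$, they split into at most $2L+3$ groups, on each of which $E_{\mathcal C}(w_i)\in[h,2h)$ for some $h$. Fix a group and let $Z=\sum a_iu_i^2$ over it. The group contributes at most $2Z/h$.

Draw $i_1,\dots,i_D$ independently from the group, with probabilities $a_iu_i^2/Z$. Form the matrix
$$M_{jl}=\frac{f(x_{i_j},w_{i_l})-c_{i_j}}{u_{i_j}}.$$
Its diagonal entries equal $1$, and $\mathbb EM_{jl}^2\le2h/Z$ for $j\ne l$. If $Z>8hD^2$, some outcome has $\|M-I\|_F\le1/2$. Then $M^\top M$ has spectrum in $[1/4,9/4]$.

But $M^\top M$ is the matrix in (∗) for the list $(u_{i_j}^{-2},x_{i_j},c_{i_j})_{j\le D}$, whose weight is at most $DT\le T^2$. This is a contradiction. Each group thus contributes at most $16D^2$, which proves (a).

(b) Let $r$ be the cosine, with respect to $Q_{\mathcal C}$, between two independent uniform elements of $U$. Suppose $\mathbb Er^2\le1/(4D^2)$. Then some outcome of $D$ independent draws has a cosine matrix within $1/2$ of $I$ in Frobenius norm. Its Gram matrix has spectrum in $[H/4,3H]$, contradicting (∗). Hence $\mathbb E|r|^3\ge1/(8D^3)$.

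If $\xi$ is the unit residual vector of a uniform element of $U$, then $\mathbb Er^3=\|\mathbb E\xi^{\otimes3}\|^2\ge0$. So $\mathbb Er_+^3\ge1/(16D^3)$. Since $r\le1$,
$$\mathbb P\Big(r\ge\frac1{4D}\Big)\ge\frac1{16D^3}-\frac1{64D^3}\ge\frac1{32D^3}.$$
Fix the best value of one of the two draws. ∎

### A.2 Summaries

Put $\eta=1/(400DL)$.

**Lemma 2.** *For every list $\mathcal C$ with $a(\mathcal C)\le2T$, there is a list $\mathcal C'$, describable in $O(D^4n^5)$ bits, such that $a(\mathcal C')\le(1+\eta)a(\mathcal C)$ and, for all $v,w\in\mathcal W_T$,*
$$E_{\mathcal C}(w)\le E_{\mathcal C'}(w)\le(1+\eta)E_{\mathcal C}(w),$$
$$|Q_{\mathcal C'}(v,w)-Q_{\mathcal C}(v,w)|\le\eta\big(E_{\mathcal C}(v)+E_{\mathcal C}(w)\big).$$

*Proof.* Let $\kappa=Cn/\eta^2$. Keep triple $i$ independently with probability
$$p_i=\min\{1,\ \kappa(s_i+a_i/a(\mathcal C))\},$$
and give it weight $a_i/p_i$. This gives unbiased estimates of $a(\mathcal C)$, $E_{\mathcal C}(w)$ and $Q_{\mathcal C}(v,w)$.

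Normalize these estimates by $a(\mathcal C)$, $E_{\mathcal C}(w)$ and $E_{\mathcal C}(v)+E_{\mathcal C}(w)$, respectively. In each normalized sum, the terms with $p_i<1$ are at most $1/\kappa$ in absolute value, and the variance is at most $1/\kappa$. Apply Bernstein's inequality and a union bound over the $O(N^2)$ sums. With probability above $1/2$, all normalized errors are at most $\eta/10$.

With probability at least $1/2$, at most $2\kappa(\Sigma+1)=O(D^4n^4)$ triples are kept. Fix an outcome with both properties.

Multiply its weights by $1+\eta/5$, and round them up to powers of $1+\eta/10$. Each weight grows by a factor between $1+\eta/5$ and $1+\eta/3$, which gives all the stated inequalities. Each triple now takes $O(n)$ bits. ∎

Fix a deterministic choice of $\mathcal C'$ for each $\mathcal C$. Summaries are defined as follows.

- The summary of a single time is its exact list.
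- The summary of a longer dyadic interval is obtained by applying Lemma 2 to the union of the summaries of its halves.
- The summary of a general interval is the union of the summaries of its at most $2L$ maximal dyadic subintervals.

Since $(1+\eta)^L\le1.01$, every summary has weight at most $1.01T$. Summing the errors over the $L$ levels gives
$$E_J\le\tilde E_J\le1.01E_J,\qquad|\tilde Q_J(v,w)-Q_J(v,w)|\le\frac{E_J(v)+E_J(w)}{300D}. \tag{A.2}$$

The summary of $(s,t]$ is computed from that of $(s,t-1]$ by appending time $t$ and merging dyadic siblings. Merging never decreases $E$, so $\tilde E_{(0,t]}(w)$ is nondecreasing in $t$. Thus *a parameter alive at time $t$ was alive at all earlier times*.

We also need that every phase $J=(s,t]$ of $w$, complete or not, satisfies
$$E_J(w)\le1.5H. \tag{A.3}$$
To see this, let $t'$ be the last checkpoint of $w$ strictly between $s$ and $t$, or $s$ if there is none. The phase did not end at $t'$, so $E_{(s,t']}(w)<H$. The interval $(t',t-1]$ contains no checkpoint, so it contributes at most $2L\cdot H/(8L)=H/4$. Time $t$ contributes at most $2$.

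By (A.2) and (A.3), a completed phase has $\tilde Q_J(w,w)\in[H/2,2H]$.

### A.3 Choosing the probes

Let $\mathcal T_t$ consist of $0$ and all checkpoints up to $t$ of parameters alive at $t$.

**Lemma 3.** $|\mathcal T_t|\le P:=1+16\beta\Sigma L(L+1)$.

*Proof.* Let $s_i$ be the sensitivities of the exact list of $(0,t]$. Suppose a dyadic interval $I\subset(0,t]$ has $\tilde E_I(w)\ge H/(8L)$ for some $w$ alive at $t$. By (A.2),
$$\sum_{i\in I}s_i\ge\frac{E_I(w)}{E_{(0,t]}(w)}\ge\frac{H}{16LB}=\frac1{16\beta L}.$$
Dyadic intervals of equal length are disjoint. By Lemma 1(a), each of the $L+1$ lengths has at most $16\beta L\Sigma$ such intervals. ∎

Say that $v$ *tracks* $w$ in a list $\mathcal C$ if
$$Q_{\mathcal C}(v,v)\le2H\quad\text{and}\quad Q_{\mathcal C}(v,w)\ge\frac H{8D}.$$
A completed phase $(s,t]$ of $w$ is *tracked* if some probe of time $s$ tracks $w$ in the summary of $(s,t]$. Otherwise it is *missed*.

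Let $V_k(s)$ be the set of parameters alive at $s$ that have completed at least $k$ missed phases by then. Put
$$K=\Big\lfloor\frac{\log N}{\log\Lambda}\Big\rfloor,\qquad\vartheta=\frac1{32D^3P^2\Lambda}.$$

**Probe rule.** At time $s$, for each $k\le K$ with $V_k(s)\ne\emptyset$, consider the sets
$$\{v\in V_k(s):v\text{ tracks }w\text{ in }\mathcal C\}.$$
Here $w$ ranges over $\mathcal W_T$, and $\mathcal C$ ranges over all summaries that any data could produce. Choose probes that meet every such set of size at least $\vartheta|V_k(s)|$.

There are $\exp(O(D^4n^6))$ such sets. By a union bound, $O(D^4n^6/\vartheta)$ uniform draws from $V_k(s)$ meet all the large ones with positive probability. Since $K$ and $1/\vartheta$ are $\Lambda^{O(1)}$, a total of $m$ probes suffices when $C_1$ is large enough. The learner takes the first valid list of length $m$, with repetitions allowed.

**Lemma 4.** *A parameter alive at time $t$ has at most $K$ missed phases up to $t$.*

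*Proof.* We show by induction on $k\le K+1$ that $|V_k(t)|\le N\Lambda^{-k}$ for all $t$. The case $k=0$ is clear.

Let $k\le K$ and $w\in V_{k+1}(t)$. Let $(s,s']$ be the $(k+1)$-st missed phase of $w$. Then $s,s'\in\mathcal T_t$ and $w\in V_k(s)$.

For a fixed pair $(s,s')$, let $U\subset V_k(s)$ be the set of all such $w$. Suppose that $|U|>|V_k(s)|/(P^2\Lambda)$. Apply Lemma 1(b) to the summary of $(s,s']$. It gives some $w\in U$ that is tracked by at least $\vartheta|V_k(s)|$ members of $V_k(s)$. One of these is a probe of time $s$, so the phase was not missed. This is a contradiction.

There are at most $P^2$ pairs, so $|V_{k+1}(t)|\le\max_s|V_k(s)|/\Lambda$. This completes the induction. Finally, $N\Lambda^{-K-1}<1$, so $V_{K+1}(t)$ is empty. ∎

### A.4 Memory

The implementation clips labels to $[-T^2,T^2]$, so each score takes $O(\log T)$ bits. At time $t$, the learner holds two records for each $s\in\mathcal T_t$.

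- The *running record* contains the probes of time $s$, their scores $\rho_{s,v}(t)$, and the summary of $(s,t]$.
- For $s>0$, the *snapshot* is frozen at time $s$. It contains the summaries of the dyadic intervals ending at $s$. It also contains copies of the running records of all times in $\mathcal T_{s-1}$, updated to time $s$.

Snapshots do not contain other snapshots. The total size is therefore $O(P^2(mn+D^4n^6))=\Lambda^{O(1)}$.

We check that these records suffice. Since no parameter becomes alive again, $\mathcal T_t\subset\mathcal T_{t-1}\cup\{t\}$. The running records are updated from the new sample. Updating the summary of $(0,t]$ produces the summaries of all dyadic intervals ending at $t$, so the snapshot of $t$ can be formed. The summary of $(0,t]$ also determines which parameters are alive.

Let $w$ be alive at $t$. All its checkpoints have snapshots, and can be recognized from them. Suppose one of its phases starts at $s$, and $s'>s$ is one of its checkpoints. Then $s\in\mathcal T_{s'-1}$. The snapshot of $s'$ thus contains the summary of $(s,s']$, the probes of $s$, and their scores at $s'$.

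Going through the checkpoints in order recovers the phases of $w$, which of them were missed, and the weights (1). This determines $\mathcal T_t$, the sets $V_k(t)$, the new probes and the next prediction.

### A.5 The stochastic Lyapunov argument

Since $\sigma^2\le T$, the probability that some label is clipped is at most $1/(3T)$. It suffices to analyze the unclipped algorithm. For the analysis, probes and scores are defined for all starting times, whether or not they are stored.

Let $w^\circ$ be the rounding of $w^*$, and put $\zeta_t=y_t-f(\bar x_t,w^\circ)$. Then $y_t-\hat y_t=g_{w^\circ}(t)+\zeta_t$. Also $|\zeta_t-z_t|\le1/T$, so
$$\mathbb E[e^{u\zeta_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2+1/T}\qquad\text{for }|u|\le1. \tag{A.4}$$

*The total weight stays bounded.* Let $\Phi_t$ be the sum of $q_t(w)$ over the parameters alive at $t$. Every $g_v(t)$ is $\mathcal F_{t-1}$-measurable. Use (A.4) and the inequality $e^{u-u^2}\le1+u$ for $|u|\le1/2$. This gives
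$$\mathbb E\big[e^{\rho_{s,v}(t)-\rho_{s,v}(t-1)}\mid\mathcal F_{t-1}\big]\le e^{1/T}e^{\gamma g_v(t)g_{w^\circ}(t)-\gamma^2\sigma^2g_v(t)^2}\le e^{1/T}\big(1+\gamma g_v(t)g_{w^\circ}(t)\big).$$
By the choice of $\hat y_t$,
$$\Big|\sum_{w\text{ alive at }t-1}\ \sum_v q_{t-1}(w,v)g_v(t)\Big|\le\frac{\Phi_{t-1}}T.$$
Starting a new phase does not change $q_t(w)$, and removing parameters only lowers $\Phi_t$. Hence $\mathbb E[\Phi_t\mid\mathcal F_{t-1}]\le e^{2/T}\Phi_{t-1}$, with $\Phi_0=N$.

*A second supermartingale cancels the noise.* Define
$$\rho'_{s,v}(t)=\sum_{s<u\le t}\Big[-\gamma g_v(u)\zeta_u-\tfrac12\gamma^2\sigma^2g_v(u)^2\Big].$$
Let $Y_t$ be defined like $q_t(w^\circ)$, with the same phases and probes, but with $\rho'$ in place of $\rho$. By (A.4), $\mathbb E[Y_t\mid\mathcal F_{t-1}]\le e^{1/T}Y_{t-1}$.

Apply the maximal inequality for nonnegative supermartingales to both processes. With probability at least $1-2/(3T)$,
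$$\Phi_tY_t\le9e^3NT^2\qquad\text{for all }t\le T. \tag{A.5}$$

*The true parameter stays alive.* Assume (A.5). The parameter $w^\circ$ is alive at time $0$. Suppose it is alive at some $t<T$.

The product $q_t(w^\circ)Y_t$ has one factor for each phase $J=(s,s']$ of $w^\circ$, including the current one. This factor is
$$\Big(\frac12+\frac1{2m}\sum_ve^{\rho_{s,v}(s')}\Big)\Big(\frac12+\frac1{2m}\sum_ve^{\rho'_{s,v}(s')}\Big)\ge\frac14 .$$

Suppose a probe $v$ tracks $w^\circ$ on $J$. Then $E_J(v)\le2H+2\le2.25H$. By (A.2) and (A.3),
$$Q_J(v,w^\circ)\ge\frac H{8D}-\frac{3.75H}{300D}\ge\frac H{10D}.$$
The noise cancels in $\rho+\rho'$, and rounding costs at most $1$. Therefore
$$\rho_{s,v}(s')+\rho'_{s,v}(s')\ge\gamma Q_J(v,w^\circ)-2\gamma^2\sigma^2Q_J(v,v)-1\ge\frac H{2000D^2\sigma^2}-1=5\log m-1 .$$
So a tracked phase contributes a factor of at least $m^3/(4e)\ge m\ge\Lambda$.

Let $A$ be the number of tracked phases of $w^\circ$ up to $t$. Lemma 4 and (A.5) give
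$$\Lambda^A4^{-K-1}\le9e^3NT^2 .$$
Hence $A+K+1\le Cn_0/\log\Lambda$, where $C$ depends on neither $C_0$ nor $C_1$. Take $C_0=2C$. By (A.2) and (A.3),
$$\tilde E_{(0,t+1]}(w^\circ)\le1.01\big(1.5H(A+K+1)+2\big)\le2H(A+K+1)\le B .$$
Thus $w^\circ$ is alive at $t+1$. By induction, it is alive at all times up to $T$.

*Conclusion of (i).* For every $w\in\mathcal W$, rounding changes $f$ by at most $1/T$. So
$$\sum_{s\le t}\big(f(x_s,w)-\hat y_s\big)^2\le2\tilde E_{(0,t]}(\bar w). \tag{A.6}$$
Taking $w=w^*$ gives $tR_t\le2B$. Since $w_t$ minimizes $\tilde E_{(0,t]}$, applying (A.6) to both $w_t$ and $w^*$ gives $tF_t\le8B$. This proves (i).

### A.6 Unknown horizon

Run the algorithm afresh on consecutive epochs of lengths $T_j=2^{2^j}$, $j\ge1$. Keep the overall summary of each finished epoch. Let $\mathcal E_t(w)$ be the sum over epochs of the right side of (A.6), with $w$ rounded to each epoch's own net. An epoch that uses the constant learner contributes its elapsed length instead.

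Output a minimizer of $\mathcal E_t$, which exists because $\mathcal E_t$ takes finitely many values. As above, $t(F_t+R_t)\le5\mathcal E_t(w^*)$.

Since $\sum_j1/T_j<\infty$, almost surely only finitely many epochs fail. These contribute a finite random constant. After the first epoch, every epoch begun by time $t$ has $T_j\le t^2$. The sum of $\log T_j$ over these epochs is $O(\log t)$. The memory and error bounds in (ii) follow. ∎

## Appendix B. Proofs of Theorems 2, 3 and 5

### B.1 Proof of Theorem 2

We treat the state after each batch of samples as a message, following Shamir (2014) and Dagan and Shamir (2018). The bound on its information is a conditional-mean estimate of the kind used by Han, Özgür and Weissman (2018).

Fix the learner's seed. Write $f_j=f(\cdot,w_j)$, let $\bar f$ be the average of the $f_j$, and put $h_j=f_j-\bar f$. Then $|h_j|\le1$, and the Gram matrix of the $h_j$ in $L^2(\mu)$ is at most $16\epsilon^2I$. Also $\|f_i-f_j\|_\mu^2\ge2\epsilon^2$ for $i\ne j$, so $\epsilon\le1$. Set
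$$b=\lceil k^2\epsilon^{-4}\rceil,\qquad\sigma^2=\frac{4000\,ST\epsilon^2}k.$$
The hypothesis on $T$ gives $T\ge b$ and $\sigma^2\ge b$. Let $\mathbb P_j$ be the law of the stream with mean response $f_j$. Let $\mathbb P_0$ be the law with mean response $\bar f$.

*One batch.* Fix the state at the start of a batch of $b$ samples. Let $M$ be the state at any specified later time in that batch. Under $\mathbb P_0$, let $X$ be the features of the batch and $\sigma\xi$ its noise vector, so that $\xi\sim N(0,I_b)$. Define
$$\mathbf H=(h_j(x_s))_{j\le k,\,s\le b},\qquad Z=\mathbf H\xi/\sigma,\qquad V_j=\sum_sh_j(x_s)^2/\sigma^2 .$$
Note that $V_j\le\nu:=b/\sigma^2\le1$. The likelihood ratio of the batch is $L_j=e^{Z_j-V_j/2}$, and that of $M$ is $\ell_j=\mathbb E_0[L_j\mid M]$.

For $\ell>0$,
$$\ell-1-\log\ell\le\frac{(\ell-1)^2}\ell\le(\ell-1)^2+\frac{(1-\ell)_+^3}\ell .$$
The last term is convex in $\ell$. Given $X$, the variable $\log L_j$ is $N(-V_j/2,V_j)$. Therefore
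$$\mathbb E_0\frac{(1-L_j)_+^3}{L_j}\le C\nu^{3/2},\qquad\mathbb E_0(L_j-1-Z_j)^2=\mathbb E_0(e^{V_j}-1-V_j)\le\nu^2 .$$
Jensen's inequality now gives
$$\mathrm{KL}(\mathbb P_0^M\|\mathbb P_j^M)\le2\,\mathbb E_0\big(\mathbb E_0[Z_j\mid M]\big)^2+C\nu^{3/2}. \tag{B.1}$$

Conditioned on an event of probability $\pi$, a standard Gaussian vector has a mean of squared norm at most $2\log(1/\pi)$. This follows by applying Jensen's inequality to its moment generating function. Since $M$ takes at most $2^S$ values,
$$\mathbb E_0\big[\|\mathbb E_0[\xi\mid M,X]\|^2\,\big|\,X\big]\le2S.$$
Bounding the fluctuation of $\mathbf H\mathbf H^\top$ in Frobenius norm gives
$$\mathbb E_0\|\mathbf H\|^2\le16b\epsilon^2+k\sqrt b\le17b\epsilon^2.$$
Consequently,
$$\sum_j\mathbb E_0\big(\mathbb E_0[Z_j\mid M]\big)^2\le\mathbb E_0\|\mathbb E_0[Z\mid M,X]\|^2\le\frac{34Sb\epsilon^2}{\sigma^2}. \tag{B.2}$$

*All batches.* Let $M_t$ be the state at a time $t\le T$. Apply the chain rule to the states at the ends of at most $2T/b$ batches, cutting the last batch at $t$. All conditional divergences are averaged under the same law $\mathbb P_0$. Thus (B.1) and (B.2) give
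$$\frac1k\sum_j\mathrm{KL}(\mathbb P_0^{M_t}\|\mathbb P_j^{M_t})\le\frac{136ST\epsilon^2}{k\sigma^2}+\frac{CT\sqrt b}{\sigma^3}\le\frac{136}{4000}+C\sqrt{\frac{k^5\epsilon^{-10}}T}\le\frac18 .$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

Let $\phi$ be any function on $\mathcal X$ determined by $M_t$. The $k$ events $\|\phi-f_j\|_\mu^2<\epsilon^2/2$ are disjoint. Their probabilities under the respective laws $\mathbb P_j$ therefore average at most $1/k+1/4\le3/4$. Hence
$$\frac1k\sum_j\mathbb E_j\|\phi-f_j\|_\mu^2\ge\frac{\epsilon^2}8 .$$
The next feature is independent of $M_t$, so $\mathbb ER_T\ge\epsilon^2/8$.

For forgetting, clip the final output to $[0,1]$, which can only reduce its error. The output is one of at most $2^S$ functions. By Hoeffding's maximal inequality, its population error exceeds its empirical error by at most $\sqrt{S/T}\le\epsilon^2/16$ in expectation. So $\mathbb EF_T\ge\epsilon^2/16$.

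Finally, substitute $\epsilon^2=\sigma^2k/(4000ST)$ and average over the seed. ∎

### B.2 Proof of Theorem 3

Let $k=\lceil C'Sr\rceil$ for a large absolute constant $C'$. If $k>T$, a constant learner meets the bound. So assume $k\le T$, and suppose that $\operatorname{sd}(1/(2T))\ge k$.

Since $T^{16}\ge Ck^5(2T)^{10}$, Theorem 2 applies at horizon $T^{16}$. It gives $r\ge ck/S>r$, a contradiction. Hence $D\le k$, and Theorem 1(i) proves the first assertion.

Under (a), we have $k\le\log^{O(1)}T\le T$ for large $T$, so the same argument gives (b). Theorem 1(i), with the horizon rounded up to a power of two, shows that (b) implies (c). Its failure event adds at most $2/T$ to the expectation. Finally, (c) contains (a) as a special case. ∎

### B.3 Proof of Theorem 5

Let $\mu$ be uniform on $k$ equally spaced points $x_1,\dots,x_k$ of the unit circle. Take $w_j=(1,x_j,\cos(2\pi/k))$. Then
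$$f(x_i,w_j)=\tfrac12+h\,\mathbf 1\{i=j\},\qquad h=\frac{1-\cos(2\pi/k)}8\ge k^{-2}.$$
These parameters form a simplex with $\epsilon^2=h^2/k\ge k^{-5}$. Theorem 2 therefore applies with $k$ of order $T^{1/30}$, at some noise level $\sigma\ge1$.

The map $y\mapsto\frac12+(y-\frac12)/\sigma$ turns this stream into one with unit noise and output weight $a=1/\sigma$. Applied to predictions, the same map divides squared errors by $\sigma^2$. Theorem 2 allows arbitrary output functions, so the bound transfers. ∎

## Appendix C. Proof of Theorem 4

We need a uniform version of the fact that rings of convergent power series are Noetherian. The normalization in Step 2 below follows an idea of Denef and van den Dries (1988).

Let $\mathcal O_k$ be the ring of real-analytic germs at $0\in\mathbb R^k$. We use three standard facts.

- The ring $\mathcal O_k$ is a Noetherian local ring.
- *Krull's theorem:* $\bigcap_j(\mathfrak a+\mathfrak b^j)=\mathfrak a$ for every ideal $\mathfrak a$ and every proper ideal $\mathfrak b$.
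- *Weierstrass division:* suppose the restriction of a germ $\Psi$ to a coordinate axis vanishes to finite order $e$. Then every germ is a multiple of $\Psi$ plus a polynomial of degree less than $e$ in that coordinate, with coefficients analytic in the other coordinates.

A *compact family* in $\mathcal O_k^q$ is a set $\{\Psi(\cdot,\theta):\theta\in\Theta\}$, where $\Theta$ is a compact subset of a Euclidean space and $\Psi$ is analytic near $\{0\}\times\Theta$. Finite unions of compact families are compact families. So are their elementwise sums and products.

Call $\mathcal A\subset\mathcal O_k^q$ *tame* if there are an integer $r$ and a compact family $\mathcal Q\subset\mathcal O_k$ with the following property. Every finite $V\subset\mathcal A$ has a subset of at most $r$ *generators* such that each element of $V$ is a linear combination of them with coefficients in $\mathcal Q$. Subsets and finite unions of tame sets are tame.

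**Lemma 5.** *For every compact family $\mathcal G\subset\mathcal O_k^q$, the cone $\mathbb R\mathcal G$ is tame.*

*Proof.* We use induction on $k$, and for fixed $k$, induction on $q$. If $k=0$ and $q=1$, take as generator an element of largest absolute value, with $\mathcal Q=[-1,1]$.

*Step 1: the cases $(k,1)$ and $(k,q-1)$ imply $(k,q)$.* Apply the scalar case to the first components of the elements of $V$. This gives $v_1,\dots,v_r\in V$ such that, for each $v\in V$, some
$$v'=v-\sum_i\phi_iv_i,\qquad\phi_i\in\mathcal Q,$$
has first component zero.

Each of $v,v_1,\dots,v_r$ is a scalar multiple of a member of $\mathcal G$. Factoring out the scalar of largest absolute value shows that $v'$ lies in the cone over
$$[-1,1]\mathcal G+\sum_{i\le r}[-1,1]\mathcal Q\,\mathcal G .$$
This compact family does not depend on $V$. Apply the case $(k,q-1)$ to the remaining components of the $v'$, and substitute back. The number of generators stays bounded. The coefficients are bounded sums of products of members of fixed compact families, as required.

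*Step 2: for $q=1$, we may assume that $\mathcal G$ does not contain the zero germ.* Fix $\theta_0\in\Theta$, and expand $\Psi=\sum_\alpha c_\alpha(\theta)x^\alpha$ near $(0,\theta_0)$. The germs $c_\alpha$ generate an ideal $\mathfrak a$. For some $e$, this ideal is generated by the $c_\alpha$ with $|\alpha|\le e$.

Let $\mathfrak b=(x_1,\dots,x_k)$. In the ring of germs at $(0,\theta_0)$, the tail $\Psi-\sum_{|\alpha|\le e}c_\alpha x^\alpha$ lies in $\mathfrak a\mathfrak b^{e+1}+\mathfrak b^j$ for every $j$. By Krull's theorem, it lies in $\mathfrak a\mathfrak b^{e+1}$. Hence, near $(0,\theta_0)$,
$$\Psi(x,\theta)=\sum_{|\alpha|\le e}c_\alpha(\theta)\Psi_\alpha(x,\theta),\qquad\Psi_\alpha-x^\alpha\in\mathfrak b^{e+1}.$$

Consider the germs $\sum_\alpha\omega_\alpha\Psi_\alpha(\cdot,\theta)$, with $\|\omega\|=1$ and $\theta$ in a small closed ball around $\theta_0$. They form a compact family. None is zero, because its Taylor polynomial of degree $e$ is $\sum_\alpha\omega_\alpha x^\alpha$. Their cone contains $\Psi(\cdot,\theta)$ for all $\theta$ in the ball. Finitely many such balls cover $\Theta$, which proves the reduction.

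*Step 3: the cases $(k-1,q)$ for all $q$ imply $(k,1)$.* Assume that $\mathcal G$ contains no zero germ. By compactness, it suffices to treat a small closed neighborhood of each $\theta_0\in\Theta$.

After a linear change of $x$, the restriction of $\Psi(\cdot,\theta_0)$ to the $x_k$-axis has finite order $e$. Weierstrass division in the variables $(x,\theta,\theta')$, at the point $(0,\theta_0,\theta_0)$, gives
$$\Psi(x,\theta')=A(x,\theta,\theta')\Psi(x,\theta)+\sum_{i<e}B_i(x_1,\dots,x_{k-1},\theta,\theta')\,x_k^i,$$
with $A$ and $B_i$ analytic. Restrict $\theta$ and $\theta'$ to a closed neighborhood of $\theta_0$ on which this identity holds.

Let $V=\{v_j=b_j\Psi(\cdot,\theta_j)\}$, ordered so that $|b_1|$ is largest. We may assume $b_1\ne0$. Put
$$r_j=v_j-(b_j/b_1)A(\cdot,\theta_1,\theta_j)\,v_1 .$$
If $e=0$, all $r_j$ vanish and we are done. Otherwise, the coefficient vectors of the $r_j$, viewed as polynomials in $x_k$, lie in the cone over a fixed compact family in $\mathcal O_{k-1}^e$.

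By induction, a bounded number of the $r_j$ generate all of them, with coefficients in a fixed compact family. Since $|b_j/b_1|\le1$, the corresponding $v_j$ together with $v_1$ generate $V$ in the required way. ∎

*Proof of Theorem 4.* At each $x_0\in\mathcal X$, apply Lemma 5 to the germs of $f(\cdot,w)-f(\cdot,w')$, for $w,w'\in\mathcal W$. Choose a ball around $x_0$ small enough that these functions, and all members of the coefficient family, are analytic on a larger ball. On the chosen ball, the coefficient family is uniformly bounded and equicontinuous. Identities between the germs hold throughout the ball, by analytic continuation.

Cover $\mathcal X$ by finitely many such balls $U_1,\dots,U_\nu$, and let $r$ bound the number of generators on each. These choices depend only on the model.

Let $w_1,\dots,w_k$ be any simplex, of any scale $\epsilon$, under a measure $\mu$. Put $v_j=(f(\cdot,w_j)-f(\cdot,w_1))/\epsilon$. Then
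$$\|v_j\|_\mu\le6,\qquad\|v_j-v_{j'}\|_\mu\ge\sqrt2\quad\text{for }j\ne j'.$$
On each $U_i$, we can write $v_j=\sum_{l\le r}\phi_{j,i,l}\,u_{i,l}$, where the generators $u_{i,l}$ are among $v_1,\dots,v_k$.

By the Arzelà–Ascoli theorem, the possible coefficient tuples $(\phi_{j,i,l})_{i,l}$ are covered by $k_0$ sets of uniform diameter at most $1/(6\nu r)$. The number $k_0$ depends only on the model. If $k>k_0$, two indices $j\ne j'$ have tuples in the same set. Then, everywhere on $\mathcal X$,
$$|v_j-v_{j'}|\le\frac1{6\nu r}\sum_{i,l}|u_{i,l}| .$$
This gives $\|v_j-v_{j'}\|_\mu\le1$, a contradiction.

Thus $\operatorname{sd}(\epsilon)\le k_0$ for every $\epsilon>0$. The remaining claims follow from Theorem 1(ii) and (2). ∎
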